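# The Memory Cost of Unknown Erasure Probabilities in Streaming PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study one-pass principal component analysis (PCA) when entries are missing completely at random but the law of the erasures is unknown. The data are Gaussian in $\mathbb R^p$, with bounded covariance and a constant gap after the $k$th eigenvalue. Suppose that each pair of entries is seen together with probability at least $\delta^2$ and each entry with probability at most $4\delta$, where $1/p\le\delta\le1/\log^3p$. Without a memory limit, about $p/(\delta^2\epsilon^2)$ samples give the principal subspace to small error $\epsilon$. We prove that, up to logarithmic factors, an algorithm with room for its output can attain this sample complexity if and only if it has $p/\delta$ bits of memory. With $\tilde O(kp)$ bits it needs $\tilde\Omega(p/(k\delta^3\epsilon^2))$ samples. We also determine the whole tradeoff in two regimes: when $\delta p$ is polylogarithmic, and when the bound on single entries is dropped and $\delta\le p^{-1/2}$. In both, the sample complexity with $M$ bits is $\tilde\Theta(p^3/(\delta^2\epsilon^2M))$ for $M$ between roughly $kp$ and $p^2$. The lower bound holds for every one-pass algorithm, whatever its running time.

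**Keywords:** PCA, missing entries, heterogeneous missingness, streaming, memory–sample tradeoffs

## 1. INTRODUCTION

A principal subspace takes $kp$ numbers to describe, while a covariance matrix takes $p^2$. Streaming PCA aims to match the accuracy of batch PCA within the smaller budget. Mitliagkas, Caramanis and Jain [1] asked whether this remains possible when almost every entry is erased. They proposed a block power method with $O(kp)$ storage and analyzed it for a spiked covariance, with each entry observed independently with a known probability $\delta$.

Real erasures seldom follow such a law. In ratings data, for instance, some pairs of items are rated together much more often than others, and the frequencies are not known in advance. A batch method copes easily: it divides each sum of products by the number of times that pair was observed. This repair, however, needs a table of $p^2$ counts, which is what a streaming algorithm was supposed to avoid.

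We ask whether a better algorithm can do without the table. *If the erasures are independent of the data and every pair is observed often enough, can optimal memory and optimal sample complexity still be had together?* We show that they cannot, and we find the amount of memory that is needed.

**Contributions:** The following results are for Gaussian data with bounded covariance, a constant eigengap and small $\epsilon$. Pairs are observed with probability at least $\delta^2$ and entries with probability at most $4\delta$, with $1/p\le\delta\le1/\log^3p$. Logarithmic factors are omitted. Section 5 allows a general bound on the entry probabilities.

- **Algorithm**: We give a block power method that uses no observation probabilities beyond these two bounds. With $kp+p/\delta$ bits it needs $p/(\delta^2\epsilon^2)$ samples, which is optimal even with unlimited memory. It starts from a random subspace and requires no incoherence.

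- **Sample Complexity**: Every algorithm with $M\ge p$ bits needs $p/(\delta M)$ times that many samples. For one component and linear memory, this is $p/(\delta^3\epsilon^2)$. The bound holds at a fixed small accuracy and for an incoherent component.

- **Memory Complexity**: Hence $p/\delta$ is the memory threshold for batch performance. When each vector shows polylogarithmically many entries, the two bounds match for all memory sizes above $kp$. In that regime no algorithm reaches batch performance with substantially less space than the full table.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, and $Q^i$ is the $i$th row of $Q$. The columns of $U_\perp$ are an orthonormal basis for the orthogonal complement of $\mathrm{span}(U)$. The letters $c,C$ denote positive absolute constants, and logarithms are natural. We write $\psi=\log(p/\epsilon)$. Tildes hide powers of $\psi$.

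## 2. PROBLEM FORMULATION

**System Model.** The vectors $\mathbf x_t\sim N(0,\Sigma)$ are i.i.d. in $\mathbb R^p$, and the eigenvalues of $\Sigma$ satisfy

$$\lambda_1\le3,\qquad \lambda_k-\lambda_{k+1}\ge1/2. \tag{1}$$

The masks $\Omega_t\subseteq[p]$ are i.i.d. and independent of the vectors. Their law is unknown, except that

$$\mathbb P(i,j\in\Omega_t)\ge\delta^2,\qquad \mathbb P(i\in\Omega_t)\le\alpha\qquad\text{for all }i,j. \tag{2}$$

With $\alpha=4\delta$, the vectors are as sparse as in [1], up to a constant. With $\alpha=1$, only the usual positivity condition remains.

At time $t$ the algorithm sees $\Omega_t$ and the entries of $\mathbf x_t$ in $\Omega_t$. An *$M$-bit algorithm* has a state $s_t\in\{0,1\}^M$, which is an arbitrary measurable function of $t$, $s_{t-1}$, the current observation and a random string. Its output is a function of the last state and that string. We do not charge for the random string or for workspace used within a step.

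**Objective and Metric.** Let $U\in\mathbb R^{p\times k}$ hold the top $k$ eigenvectors of $\Sigma$. The output is a matrix $\hat U$ with $k$ orthonormal columns, and its error is

$$\mathrm{dist}(U,\hat U)=\|U_\perp^\top\hat U\|=\|UU^\top-\hat U\hat U^\top\|.$$

Let $n^*(M)$ be the least number of samples with which some $M$-bit algorithm has error at most $\epsilon$, with probability at least $3/4$, on every instance satisfying (1) and (2).

Throughout we assume

$$p\ge p_0,\qquad 1\le k\le p/2,\qquad 0<\epsilon\le\epsilon_0,\qquad 1/p\le\delta\le\alpha/4\le1/4, \tag{3}$$

where $p_0$ and $\epsilon_0$ are absolute constants.

## 3. RELATED WORK

The block power method of [1] builds on the complete-data method of [2]. Hardt and Price [3] gave a general analysis of power iteration with noise, which we follow in Appendix C. Sharper guarantees now exist for Oja's algorithm [4, 5]. These analyses need updates that are unbiased, or nearly so, and an unknown erasure law does not supply them. Imputation-based streaming methods are surveyed in [6].

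### 3.1 Reweighted Covariance Estimation

Lounici [7] analyzed the unbiased estimator for uniform erasures that is used in [1]. Estimators based on pairwise counts handle more general patterns [8, 9]. Zhu, Wang and Samworth [10] proved nearly minimax rates for PCA under uniform erasures, including the $\delta^{-2}$ dependence at constant signal strength. They also developed a batch algorithm for heterogeneous erasures. None of these works limits memory.

Our hard instance borrows from Robins and Ritov [11], who made unknown observation probabilities correlate with the outcome across many strata. In our instance there are enough samples to learn all of these probabilities. The difficulty is in remembering them.

### 3.2 Memory Lower Bounds

Memory–sample tradeoffs are known for sparse PCA and for detecting a correlated pair [12, 13, 14]. Pensia et al. [15] obtain them for several problems, including mean estimation when missingness depends on the data. In our problem the component is dense and the masks are independent of the data. We know of no earlier tradeoff in this setting.

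The closest work in technique is the entropy estimation lower bound of Lyu and Huang [16]. They disclose hidden signs to the decoder, make half of the samples independent of those signs, and replace the score by orthogonal terms with the same conditional mean. This bounds the information about a scalar parameter in each block of the stream. All three devices appear in our proof. Here the hidden signs govern both the masks and the covariance, one sample can involve many signs, and order $p$ parameters must share a single memory budget. We handle this with a product martingale and a maximal inequality over starting states. The bound on what a short message retains about a sub-Gaussian score follows Barnes, Han and Özgür [17].

## 4. ALGORITHM

The algorithm avoids weights by giving every pair the same number of votes. It cuts the stream into *epochs* long enough for every pair to appear, and in each epoch it uses only the first joint observation of a pair.

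To recognize a first joint observation, it suffices to remember the masks of the current epoch. There are about $1/\delta^2$ of them, each with about $\alpha p$ elements or fewer. For $\alpha=4\delta$ this takes about $p/\delta$ bits. With less memory, we split $[p]$ into $G=\lceil p/g\rceil$ groups of size at most $g$, and each epoch serves one pair of groups.

For large constants $C_1,C_2,C_3$ and a small constant $c_1$, set

$$\ell=\Big\lceil \frac{C_1\psi}{\delta^2}\Big\rceil,\quad N=\Big\lceil\frac{C_2p\psi}{\epsilon^2}\Big\rceil,\quad T=\lceil C_3\psi\rceil,\quad g=\min\Big\{p,\Big\lfloor c_1\max\Big\{\sqrt M,\frac{\delta^2M}{\alpha\psi^2}\Big\}\Big\rfloor\Big\}.$$

**Algorithm 1**

```
Q ← orthonormal basis of a p × 2k standard Gaussian matrix
for block = 1, ..., T+1 do
    S ← 0
    repeat N times
        for each ordered pair of groups (I, I') do        (one epoch)
            clear the record
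            for each of the next ℓ samples (Ω, x) do
                for each i in I ∩ Ω and j in I' ∩ Ω
                        not yet seen together in this epoch do
                    S^i ← S^i + x(i) x(j) Q^j / N
                add Ω ∩ (I ∪ I') to the record
    if block ≤ T then Q ← orthonormal factor of S         (QR-decomposition)
Return: Q times the top k eigenvectors of QᵀS + SᵀQ
```

The record has one of two forms, whichever is smaller. It is either a $g\times g$ table of bits, or a list, for each coordinate of $I\cup I'$, of the times at which it appeared in the epoch. Each list has room for $2\alpha\ell$ entries, and the algorithm gives up if one overflows.

## 5. ANALYSIS

Define

$$n_0=\frac{p}{\delta^2\epsilon^2},\qquad M_*=p\cdot\min\Big\{p,\frac{\alpha}{\delta^2}\Big\}.$$

**Theorem 1.** *Assume (3), $\alpha/\delta^2\ge\log^3p$ and $M\ge p$. Then*

$$n^*(M)\ge c\,n_0\max\Big\{1,\frac{M_*}{M\log^2p}\Big\}.$$

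*For $k=1$, this holds even if the top eigenvector is promised to have all entries at most $C/\sqrt p$ in absolute value.*

**Theorem 2.** *Assume (3) and $M\ge Ckp\psi$. Then Algorithm 1 runs in $M$ bits and shows that*

$$n^*(M)\le C\,n_0\,\psi^3\max\Big\{1,\ \min\Big\{\frac{p^2}{M},\Big(\frac{\alpha p\psi^2}{\delta^2M}\Big)^2\Big\}\Big\}.$$

Comparing the two bounds gives the threshold and the tradeoff.

**Corollary 3.** *Assume the hypotheses of both theorems.*

*(a) $n^*(M)=\tilde O(n_0)$ if and only if $M=\tilde\Omega(M_*)$. For $\alpha=4\delta$, we have $M_*=\Theta(p/\delta)$.*

*(b) If $\alpha=\tilde\Omega(\delta^2p)$, then $n^*(M)=\tilde\Theta\big(n_0\max\{1,p^2/M\}\big)$. This covers $\alpha=4\delta$ with $\delta p=\tilde O(1)$, and $\alpha=1$ with $\delta\le p^{-1/2}$.*

We now give the construction and the main lemmas. All proofs are in the appendix.

### 5.1 Lower Bound

**The instance.** Let

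$$B=\Big\lfloor\min\Big\{\frac p4,\frac{\alpha}{3\delta^2},\frac1{3\delta^2\log p}\Big\}\Big\rfloor,\qquad \beta=3\delta^2B,\qquad m=\Big\lfloor\frac p{4B}\Big\rfloor.$$

Divide the coordinates into $B$ *anchor sets* of size $m$, a set of $k-1$ *spare* coordinates, and $q=p-Bm-k+1$ *ordinary* coordinates. The hypotheses of Theorem 1 give

$$q\ge \frac p4,\quad B\ge\frac{\log^2p}4,\quad \alpha B\ge\frac12,\quad \beta\le\min\Big\{\alpha,\frac1{\log p}\Big\},\quad Bq\ge\frac{cM_*}{\log p}. \tag{4}$$

Call $(b,j)\in[B]\times[q]$ a *cell*, in row $b$ and column $j$. Draw $\theta\in\{\pm1\}^q$ and $\sigma\in\{\pm1\}^{B\times q}$ uniformly and independently. Put $A=100\epsilon$, $a=A/\sqrt{Bq}$, and

$$\tau_{bj}=a\theta_jw_{bj},\qquad w_{bj}=\begin{cases}1&\sigma_{bj}=1,\\-1/2&\sigma_{bj}=-1.\end{cases}$$

Then $\|\tau\|\le A$, and every row of $\tau$ has norm at most $r:=A/\sqrt B$.

Let $z_b$ be the sum of the coordinates in anchor set $b$, divided by $\sqrt m$, and let $x\in\mathbb R^q$ be the ordinary coordinates. With $u=\mathbf 1/\sqrt B\in\mathbb R^B$, give $(z,x)$ the covariance

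$$K=\begin{pmatrix}(1-1/B)I+uu^\top&\tau\\ \tau^\top&I\end{pmatrix}.$$

The other directions within the anchor sets have variance $1$, and the spare coordinates have variance $3$. They are independent of each other and of $(z,x)$. This defines $\Sigma$.

A mask has one of three equally likely types:

1. Each non-ordinary coordinate is included independently with probability $2\delta$.
2. Each non-anchor coordinate is included independently with probability $2\delta$.
3. The mask is a uniformly chosen anchor set $b$ together with a set $J$ of ordinary coordinates. Each $j$ enters $J$ independently, with probability $\beta$ if $\sigma_{bj}=1$ and $2\beta$ if $\sigma_{bj}=-1$.

Only the third type depends on $(\sigma,\theta)$. We call $\xi=(b,J,z_b,x_J)$ an *informative sample*.

The weights $w_{bj}$ have mean $1/4$, so the leading eigenvector of $K$ carries the signs $\theta$. The masks cancel this mean:

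$$\mathbb E[z_bx_j\mathbf 1\{j\in J\}\mid b]=\beta a\,\theta_j\sigma_{bj}.$$

Thus the masks show the table $\sigma$, and the observed products show the table $(\theta_j\sigma_{bj})$. Each table alone is uniformly random. If $\sigma$ were given, one counter per column would recover most of $\theta$ from $O(n_0)$ samples. Otherwise the algorithm must match the two tables cell by cell, and we show that it can do so for only about $M$ of the $Bq$ cells at a time.

**Lemma 4.** *The instance satisfies (1) and (2), and for $k=1$ it has the incoherence stated in Theorem 1. Suppose an $M$-bit algorithm succeeds with $n$ samples on all these instances. Then some deterministic $M$-bit algorithm reads at most $n$ informative samples and estimates $\theta$ with an expected fraction of wrong signs at most $0.27$.*

**Separating the signal from the hidden signs.** For $\|h\|\le r$, consider the centered Gaussian pair $(z,x)$ with $\mathrm{Var}\,z=1$, $\mathrm{Cov}\,x=I$ and $\mathbb E[zx]=h$. Let $\Lambda_h$ be its density with respect to the standard Gaussian, and let $\|\cdot\|_2$ be the $L^2$ norm under the standard Gaussian. Given $(b,J)$, the values in an informative sample have density $\Lambda_h$ with $h=(\tau_{bj})_{j\in J}$.

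**Lemma 5.** *There are probability densities $\tilde\Lambda_h\ge1/2$ with $\|\tilde\Lambda_h-\Lambda_h\|_2\le(\epsilon/p)^{10}$. If $|h_j|\le a$ and $h'$ is $h$ with coordinate $j$ negated, then*

$$\tilde\Lambda_{h'}-\tilde\Lambda_h=-2h_jzx_j+\rho,\qquad\|\rho\|_2\le Cra.$$

From now on, informative samples use $\tilde\Lambda_h$ in place of $\Lambda_h$. The proof of Theorem 1 accounts for the change. We generate sample $t$ from the following independent variables:

- a uniform row $b_t$, and a fair coin that declares the sample *clean* or *dirty*;
- for each $j$, a label *base*, *offer* or *none*, with probabilities $\beta,\beta,1-2\beta$;
- standard Gaussians $z_t^\circ$ and $x_{tj}^\circ$ for $j\in[q]$, and an auxiliary uniform variable.

The set $J_t$ consists of the base columns and the offered columns with $\sigma_{b_tj}=-1$. A clean sample reports $z_t^\circ$ and $(x^\circ_{tj})_{j\in J_t}$. A dirty sample uses the auxiliary variable to draw its values from the density $2\tilde\Lambda_h-1$.

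Say that the cell $(b_t,j)$ is *exposed* at time $t$ if $j$ is offered, or if $j$ is base and the sample is dirty. Exposure does not depend on $\sigma$, and the sample depends on $\sigma$ only through the exposed cells. Define

$$Y_{t,bj}=\mathbf 1\{b_t=b,\ t\text{ clean},\ j\text{ base}\}\;z_t^\circ x^\circ_{tj}.$$

**One window.** Fix $(\sigma,\theta)$ and a window of $L=\lfloor B/(60\beta)\rfloor=\Theta(\delta^{-2})$ samples, numbered $1,\dots,L$. Run a deterministic $M$-bit algorithm on the window from a fixed state $s$. Let $P_\theta$ be the law of its final state $s_L$, and let $\theta^j$ be $\theta$ with sign $j$ reversed. Put

$$\chi_j(s)=\chi^2(P_{\theta^j}\,\|\,P_\theta),\qquad Z_j=\sum_{t\le L}\sum_b\sigma_{bj}Y_{t,bj},\qquad \mathcal I(s)=\sum_j\mathbb E\big(\mathbb E[Z_j\mid s_L]\big)^2 .$$

The expectations here are over the window, with $(\sigma,\theta)$ fixed.

**Lemma 6.** *For all $\sigma,\theta,s$, we have $\sum_j\chi_j(s)\le Ca^2(p+\mathcal I(s))$.*

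The next lemma is the core of the argument. It takes a maximum over starting states because the algorithm may have spent the entire earlier stream learning about $\sigma$.

**Lemma 7.** *For every $\theta$, we have $\mathbb E_\sigma\max_s\mathcal I(s)\le C\min\{Bq,\ M\log p\}$.*

Summing these bounds over windows gives Theorem 1. See Appendix B.

### 5.2 Upper Bound

Say that the masks *cover* if, in every epoch, every pair of $I\times I'$ is observed together. In that case a block of Algorithm 1 obeys the same tail bound as $N$ complete samples, however the masks are arranged.

**Lemma 8.** *Fix masks that cover. At the end of a block, $S=\hat\Sigma Q$ for a matrix $\hat\Sigma$ that depends only on that block. For fixed unit vectors $y,y'$ and $0<\eta\le1$,*

$$\mathbb P\big(|y^\top(\hat\Sigma-\Sigma)y'|>\eta\big)\le2e^{-cN\eta^2}.$$

Theorem 2 follows from this lemma and an analysis of noisy power iteration. See Appendix C.

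### 5.3 Scope of the Results

Two questions remain open. First, when $\alpha/\delta^2$ is polynomially smaller than $p$, we locate the threshold $M_*$ but not the exact cost of falling below it. Up to logarithms, the factor lost lies between $M_*/M$ and $(M_*/M)^2$. Second, the hard covariances are within $100\epsilon+1/B$ of an identity-plus-rank-$k$ matrix in spectral norm, but are not exactly of that form. Theorem 1 concerns PCA under the eigengap condition (1) and makes no claim about the exactly spiked model.

# APPENDIX

## A. PRELIMINARIES

We use three standard results (see [18]).

- *Hanson–Wright.* For a standard Gaussian vector $\mathbf g$ and a square matrix $H$,
$$\mathbb P(|\mathbf g^\top H\mathbf g-\mathrm{tr}H|>\eta)\le2\exp\big(-c\min\{\eta^2/\|H\|_F^2,\ \eta/\|H\|\}\big).$$
- *Davis–Kahan.* If a symmetric matrix has gap at least $1/4$ after its $k$th eigenvalue, a symmetric perturbation $E$ moves its top $k$ eigenspace by at most $C\|E\|$.
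- *Gaussian matrices.* A $k\times2k$ standard Gaussian matrix has $k$th singular value at least $c\sqrt k$ with probability $0.99$. For $2k\le p$, a $p\times2k$ one has norm at most $C\sqrt p$ with probability $0.99$.

The following estimates are also standard. We include their short proofs.

**Lemma 9.** *(a) Suppose $\mathbb Ee^{\langle y,X\rangle}\le e^{\kappa\|y\|^2/2}$ for all $y$, and the random variable $s$ takes at most $2^M$ values. Then $\mathbb E\|\mathbb E[X\mid s]\|^2\le2\kappa M$.*

*(b) Let $\Gamma_s$ be at most $2^M$ positive semidefinite matrices with $\|\Gamma_s\|\le\kappa$ and $\mathrm{tr}\,\Gamma_s\le2\kappa M$. For a uniform sign vector $\sigma$, we have $\mathbb E\max_s\sigma^\top\Gamma_s\sigma\le8\kappa M$.*

*Proof.* We may assume $\kappa>0$.

(a) For an event $F$, Jensen's inequality gives $e^{\langle y,\mathbb E[X\mid F]\rangle}\le e^{\kappa\|y\|^2/2}/\mathbb P(F)$. Taking $y=\mathbb E[X\mid F]/\kappa$ yields $\|\mathbb E[X\mid F]\|^2\le2\kappa\log(1/\mathbb P(F))$. Average over the values of $s$, whose entropy is at most $M$.

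(b) With $\mathbf g$ standard Gaussian,

$$\mathbb Ee^{\sigma^\top\Gamma_s\sigma/4\kappa}=\mathbb Ee^{\langle\mathbf g,\Gamma_s^{1/2}\sigma\rangle/\sqrt{2\kappa}}\le\mathbb Ee^{\mathbf g^\top\Gamma_s\mathbf g/4\kappa}=\det\Big(I-\frac{\Gamma_s}{2\kappa}\Big)^{-1/2}\le e^{\mathrm{tr}\,\Gamma_s/2\kappa}\le e^M.$$

Sum over $s$, take logarithms and apply Jensen's inequality. □

## B. PROOFS FOR THE LOWER BOUND

*Proof of Lemma 4.* An anchor coordinate and an ordinary coordinate appear together with probability at least $\beta/(3B)=\delta^2$. Every other pair appears with probability at least $4\delta^2/3$ through the first two mask types. The probabilities of seeing an anchor, ordinary or spare coordinate are at most

$$\frac{2\delta}3+\frac1{3B},\qquad\frac{2\delta}3+\frac{2\beta}3,\qquad\frac{4\delta}3.$$

By (3) and (4), each is at most $\alpha$. This proves (2).

Since $\|\tau\|\le A$, the matrix $K$ is positive definite, its top eigenvalue $\lambda$ satisfies $|\lambda-2|\le A+1/B$, and its other eigenvalues are at most $1+A$. This proves (1). The subspace $U$ is spanned by the spare coordinates and the top eigenvector $v=(v',v'')$ of $K$, where $v'_b$ is spread evenly over anchor set $b$. The eigenvector equations are

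$$(\lambda-1+1/B)v'=\langle u,v'\rangle u+\tau v'',\qquad(\lambda-1)v''=\tau^\top v'. \tag{5}$$

They give $|v'_b|\le C/\sqrt B$ and $|v''_j|\le C/\sqrt q$. As $Bm\ge p/8$, the entries of this eigenvector in $\mathbb R^p$ are $O(p^{-1/2})$.

Let $\bar u\in\mathbb R^p$ be the unit vector corresponding to $(u,0)$. By Davis–Kahan we may choose the sign of $v$ so that $\|v-(u,0)\|\le CA$. The ordinary part of $UU^\top\bar u$ is $\langle u,v'\rangle v''$, and by (5) it is within $CA(A+1/B)$ of $\tau^\top u$. The $w_{bj}$ are independent with mean $1/4$ and variance below $1$, so

$$\mathbb E_\sigma\Big\|\tau^\top u-\frac{A\theta}{4\sqrt q}\Big\|^2\le\frac{A^2}B.$$

This norm is therefore at most $AB^{-1/4}$, except with probability $B^{-1/2}\le0.01$.

Let $\hat\theta$ be the signs of the ordinary part of $\hat U\hat U^\top\bar u$. Suppose the algorithm succeeds and the last bound holds. Then that ordinary part is within

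$$\epsilon+CA(A+1/B)+AB^{-1/4}\le A/50$$

of $A\theta/(4\sqrt q)$. Each wrong sign contributes at least $A^2/(16q)$ to the squared distance, so fewer than $q/100$ signs are wrong. The expected fraction of wrong signs is thus at most $0.25+0.01+0.01$.

The following are jointly independent of $\sigma$, $\theta$ and the sequence of informative samples: the algorithm's random string, the mask types, the samples of the first two types, and the other directions within observed anchor sets. Fix values for them that do not increase the expected error, and absorb these values into the update maps. □

*Proof of Lemma 5.* For $h=0$ take $\tilde\Lambda_h=1$. Otherwise put $\eta=\|h\|\le r\le1/2$ and $y=\langle h,x\rangle/\eta$. Then

$$\log\Lambda_h=-\tfrac12\log(1-\eta^2)+\frac{2\eta zy-\eta^2(z^2+y^2)}{2(1-\eta^2)}\ge-r(z^2+y^2).$$

Hence $\{\Lambda_h<1/2\}$ has standard Gaussian measure at most $\zeta:=2^{-1/(2r)}$. Let $\zeta'=\mathbb E(1/2-\Lambda_h)_+\le\zeta/2$, and define

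$$\tilde\Lambda_h=\frac12+\frac{(\Lambda_h-1/2)_+}{1+2\zeta'}.$$

This is a probability density. A Gaussian integral gives

$$\langle\Lambda_h,\Lambda_{h'}\rangle=(1-\langle h,h'\rangle)^{-1}. \tag{6}$$

Therefore $\|\tilde\Lambda_h-\Lambda_h\|_2\le\sqrt\zeta/2+\zeta\|\Lambda_h\|_2\le2\sqrt\zeta$. By (4), $r\le200\epsilon/\log p$, so $2\sqrt\zeta\le(\epsilon/p)^{10}$ when $\epsilon_0$ is small.

Put $R_h=\Lambda_h-1-z\langle h,x\rangle$. By (6), $\langle R_h,R_{h'}\rangle=\sum_{i\ge2}\langle h,h'\rangle^i$. It follows that

$$\|R_h-R_{h'}\|_2^2=\sum_{i\ge2}\|h^{\otimes i}-h'^{\otimes i}\|^2\le\sum_{i\ge2}i^2r^{2i-2}\|h-h'\|^2\le Cr^2a^2.$$

The claim follows because $(\epsilon/p)^{10}\le ra$. □

*Proof of Lemma 6.* Let $1+\Delta_j(\xi)$ be the likelihood ratio of one sample under $\theta^j$ against $\theta$. The law of $(b,J)$ does not depend on $\theta$, so Lemma 5 gives

$$\Delta_j=\mathbf 1\{j\in J\}\,\frac{-2\tau_{bj}zx_j+\rho}{\tilde\Lambda_h}.$$

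Given the observed sample $\xi_t$, it is clean with probability $1/(2\tilde\Lambda_h)$. Independently, a column $j\in J_t$ is base with probability $|w_{b_tj}|$. Since $\sigma_{bj}|w_{bj}|=w_{bj}$, we obtain

$$\Delta_j(\xi_t)=-4a\theta_j\,\mathbb E\Big[\sum_b\sigma_{bj}Y_{t,bj}\,\Big|\,\xi_t\Big]+e_{tj},\qquad e_{tj}=\mathbf 1\{j\in J_t\}\frac{\rho}{\tilde\Lambda_h}. \tag{7}$$

Both $\Delta_j$ and $Y_t$ are centered, hence so is $e_{tj}$. From $\tilde\Lambda_h\ge1/2$ and $\mathbb P(j\in J)\le2\beta$,

$$\mathbb E\Delta_j^2\le C\beta a^2,\qquad\mathbb Ee_{tj}^2\le C\beta r^2a^2.$$

Write $\prod_t(1+\Delta_j(\xi_t))=1+\sum_t\Delta_j(\xi_t)+H_j$. As $L\,\mathbb E\Delta_j^2\le CBa^2\le1$, orthogonality gives

$$\mathbb EH_j^2=(1+\mathbb E\Delta_j^2)^L-1-L\,\mathbb E\Delta_j^2\le CB^2a^4.$$

The likelihood ratio of $s_L$ is the conditional mean of this product given $s_L$. The state $s_L$ is a function of the observed samples, so (7) yields

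$$\chi_j(s)\le Ca^2\,\mathbb E\big(\mathbb E[Z_j\mid s_L]\big)^2+CBr^2a^2+CB^2a^4.$$

Sum over $j$, using $qBr^2=qA^2\le p$ and $qB^2a^2=BA^2\le p$. □

*Proof of Lemma 7.* Let $\Pi$ be the *schedule*, that is, the rows and coins of the window. For every schedule,

$$\sum_j\mathbb E[Z_j^2\mid\Pi]\le L\beta q\le Bq. \tag{8}$$

This proves $\mathcal I(s)\le Bq$. It remains to prove the bound $CM\log p$.

Call a schedule, or a prefix of one, *regular* if no row occurs more than $1/\beta$ times. By Chernoff's bound and (4), $\Pi$ is irregular with probability at most $B(e/60)^{1/\beta}\le p^{-2}$. By Jensen's inequality and (8),

$$\mathcal I(s)\le1+\mathbb E\Big[\mathbf 1_{\rm reg}\sum_j\big(\mathbb E[Z_j\mid s_L,\Pi]\big)^2\Big]. \tag{9}$$

**Step 1: Splitting the score.** For a cell $e$, let $\pi_{t,e}\in\{0,\beta,2\beta\}$ be the probability, given $\Pi$, that $e$ is exposed at time $t$. Define arrays indexed by cells:

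$$d_{t,e}=\frac{\mathbf 1\{e\text{ not exposed at }t\}}{1-\pi_{t,e}},\qquad D_t=D_{t-1}\circ d_t,\qquad V_t=V_{t-1}\circ d_t+D_{t-1}\circ Y_t,$$

with $D_0=1$ and $V_0=0$. We treat these arrays as vectors. None of them depends on $\sigma$.

If $e$ is exposed at time $t$, then $d_{t,e}=Y_{t,e}=0$. So $V_L$ vanishes on every cell exposed during the window. Summing the recursion gives $Z_j=Z_j'-Z_j''$, where

$$Z_j'=\sum_b\sigma_{bj}V_{L,bj},\qquad Z_j''=\sum_t\sigma_{b_tj}\big[V_{t-1}\circ(d_t-1)+(D_{t-1}-1)\circ Y_t\big]_{b_tj}. \tag{10}$$

The first part involves only signs that the window never exposes. The second pairs each sample with earlier ones, and so it must pass through the memory. We bound their contributions to (9) separately.

**Step 2: What a state retains.** Let $\mathcal G$ denote all the generating variables of the window except the $x^\circ_{tj}$. Suppose the first $t$ steps of $\Pi$ are regular. Then any product of factors $d_{i,e}$ over distinct times $i\le t$ is at most $(1-2\beta)^{-1/\beta}\le 21$. Moreover,

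$$V_{t,e}=\sum_{i\le t}Y_{i,e}\prod_{i'\le t,\ i'\ne i}d_{i',e}.$$

Given $\mathcal G$, the coordinates of $V_t$ are thus independent centered Gaussians, with variances at most

$$\kappa_t=21^2\max_{b,j}\nu_{bj},\qquad\nu_{bj}=\sum_{i\le t}\mathbf 1\{b_i=b,\ j\text{ base at }i\}(z_i^\circ)^2.$$

We have $\mathbb E[\exp(\nu_{bj}/4)\mid\Pi]\le(1+\beta(\sqrt2-1))^{1/\beta}\le2$, so

$$\mathbb E[\kappa_t\mid\Pi]\le C\log p. \tag{11}$$

Given $\Pi$, the coordinates of $D_t-1$ are independent, centered and bounded by $21$. Put $\hat V_t=\mathbb E[V_t\mid s_t,\Pi]$ and $\hat D_t=\mathbb E[D_t\mid s_t,\Pi]$. Apply Lemma 9(a) to $V_t$ given $\mathcal G$ and to $D_t-1$ given $\Pi$. With Jensen's inequality, this gives

$$\mathbb E\big[\|\hat V_t\|^2+\|\hat D_t-1\|^2\ \big|\ \Pi\big]\le CM\log p. \tag{12}$$

**Step 3: The part that passes through memory.** Fix $\sigma$ and $s$. Let $\hat Z''_j$ be $Z''_j$ with each $V_{t-1},D_{t-1}$ replaced by $\hat V_{t-1},\hat D_{t-1}$.

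Given $(s_{t-1},\Pi)$, the pair $(V_{t-1},D_{t-1})$ is independent of $(d_t,Y_t,s_L)$. Indeed, the latter is then a function of the variables at times $t$ and later. Therefore

$$\mathbb E[Z_j''\mid s_L,\Pi]=\mathbb E[\hat Z_j''\mid s_L,\Pi].$$

Given $\Pi$, the summands of $\hat Z_j''$ are martingale differences. Also $\mathbb E[(d_{t,e}-1)^2\mid\Pi]\le4\beta$ and $\mathbb E[Y_{t,e}^2\mid\Pi]\le\beta$. Hence

$$\sum_j\mathbb E[(\hat Z_j'')^2\mid\Pi]\le C\beta\sum_t\mathbb E\big[\|\hat V_{t-1}^{b_t}\|^2+\|\hat D_{t-1}^{b_t}-1\|^2\ \big|\ \Pi\big],$$

where the superscript selects a row.

Multiply by $\mathbf 1_{\rm reg}$. In term $t$, bound this indicator by the indicator that the first $t-1$ steps are regular. The arrays $\hat V_{t-1}$ and $\hat D_{t-1}$ depend only on $s_{t-1}$ and those steps, so $b_t$ is uniform and independent of them. Averaging over $b_t$ and using (12),

$$\mathbb E\Big[\mathbf 1_{\rm reg}\sum_j\big(\mathbb E[Z_j''\mid s_L,\Pi]\big)^2\Big]\le C\,\frac{\beta L}B\,M\log p\le CM\log p. \tag{13}$$

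This holds for every $\sigma$ and $s$.

**Step 4: The unexposed part.** By Jensen's inequality, it suffices to treat $Z'_j$ with $\mathcal G$ in place of $\Pi$. Fix a value of $\mathcal G$ with a regular schedule. This determines the exposed cells. Fix $\sigma$ on those cells too. The other signs remain uniform, because $\mathcal G$ is independent of $\sigma$.

For each starting state $s$, the final state is now a function of $x^\circ$ alone. Thus $F_s=\mathbb E[V_L\mid s_L,\mathcal G]$ does not depend on the unexposed signs. Let $F_{s,j}$ be its $j$th column, and let $\Gamma_s$ be block diagonal with blocks $\mathbb E[F_{s,j}F_{s,j}^\top\mid\mathcal G]$. Then

$$\sum_j\mathbb E\Big[\big(\mathbb E[Z'_j\mid s_L,\mathcal G]\big)^2\ \Big|\ \mathcal G\Big]=\sigma^\top\Gamma_s\sigma.$$

The matrix $\Gamma_s$ is supported on unexposed cells. Each block is dominated by the conditional covariance of a column of $V_L$, so $\|\Gamma_s\|\le\kappa_L$. Lemma 9(a) gives $\mathrm{tr}\,\Gamma_s\le2\kappa_LM$.

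By Lemma 9(b), the mean of $\max_s\sigma^\top\Gamma_s\sigma$ over the unexposed signs is at most $8\kappa_LM$. A maximum of expectations is at most the expected maximum, so (11) gives

$$\mathbb E_\sigma\max_s\mathbb E\Big[\mathbf 1_{\rm reg}\sum_j\big(\mathbb E[Z_j'\mid s_L,\Pi]\big)^2\Big]\le CM\log p. \tag{14}$$

Combining (9), (10), (13) and (14) proves the lemma. □

*Proof of Theorem 1.* Suppose an $M$-bit algorithm succeeds with $n$ samples. We may assume $n\le p^4/\epsilon^2$, since the claimed bound is smaller than this. Take the deterministic algorithm of Lemma 4.

Replacing $\Lambda$ by $\tilde\Lambda$ changes the law of the stream by at most $n(\epsilon/p)^{10}\le0.01$ in total variation. So the expected fraction of wrong signs stays below $0.3$. Pad the stream with ignored samples to $W=\lceil n/L\rceil$ windows.

For fixed $\sigma$, the states at the ends of windows form a Markov chain. Call its law $\mathbf P_\theta$, and let $\mathrm{TV}_j$ be the total variation distance between $\mathbf P_\theta$ and $\mathbf P_{\theta^j}$. As in Assouad's method, sign $j$ is wrong with probability at least $(1-\mathbb E\,\mathrm{TV}_j)/2$. By Cauchy–Schwarz,

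$$\sum_j\mathbb E\,\mathrm{TV}_j^2\ge0.16\,q. \tag{15}$$

We bound the left side by a chain rule in the spirit of [19]. Let $\mathbf R$ be the chain whose transition kernels are the averages of those under $\theta$ and $\theta^j$. The triangle and Pinsker inequalities give

$$\mathrm{TV}_j^2\le\mathrm{KL}(\mathbf P_\theta\|\mathbf R)+\mathrm{KL}(\mathbf P_{\theta^j}\|\mathbf R).$$

The two terms have the same mean over $\theta$. For any laws $P,P'$,

$$\mathrm{KL}\big(P\,\|\,(P+P')/2\big)\le\tfrac14\chi^2(P'\|P),$$

because $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$.

Apply the chain rule for KL. Under $\mathbf P_\theta$, the law of the state at the start of a window is the same for every $j$. We can therefore sum over $j$ and then bound that state by the worst one. Lemmas 6 and 7, with $p\le\min\{Bq,M\}$, give

$$\sum_j\mathbb E\,\mathrm{TV}_j^2\le\frac12\sum_{\text{windows}}\mathbb E_{\theta,\sigma}\max_s\sum_j\chi_j(s)\le CWa^2\min\{Bq,M\log p\}.$$

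Since $a^2=10^4\epsilon^2/(Bq)$, comparison with (15) yields

$$W\ge\frac{cq}{\epsilon^2}\max\Big\{1,\frac{Bq}{M\log p}\Big\}.$$

In particular $W\ge2$, so $n\ge WL/2\ge cW/\delta^2$. The theorem follows from (4). □

## C. PROOFS FOR THE UPPER BOUND

*Proof of Lemma 8.* Let $W_t$ be the zero–one matrix of pairs used at time $t$. Then $\hat\Sigma=N^{-1}\sum_tW_t\circ(\mathbf x_t\mathbf x_t^\top)$. Since the masks cover, every entry of $\sum_tW_t$ equals $N$, and so $\mathbb E\hat\Sigma=\Sigma$.

Put $H_t=\mathrm{diag}(y)W_t\,\mathrm{diag}(y')$. Then

$$y^\top\hat\Sigma y'=\frac1N\sum_t\mathbf x_t^\top H_t\mathbf x_t,\qquad\sum_t\|H_t\|_F^2=N,\qquad\|H_t\|\le1.$$

Write $\mathbf x_t=\Sigma^{1/2}\mathbf g_t$. The result is a block diagonal quadratic form in standard Gaussians, with squared Frobenius norm at most $9/N$ and spectral norm at most $3/N$. Apply Hanson–Wright. □

*Proof of Theorem 2.* Let $\gamma>0$ be a small absolute constant. We choose $C_3$, $C_2$, $C_1$ and $c_1$ after it, in that order.

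**Masks.** A given pair is missed throughout an epoch with probability at most $e^{-\delta^2\ell}$. A given list overflows with probability at most $e^{-\alpha\ell/3}$. Both are at most $e^{-C_1\psi/3}$, and the number of such events is polynomial in $p/\epsilon$. So with probability $0.99$ the masks cover and no list overflows. Fix such masks.

**Noise.** The matrix $Q$ at the start of a block is independent of the vectors in that block. Apply Lemma 8 on $1/4$-nets of the unit spheres of $\mathbb R^p$, $\mathrm{span}(U)$ and $\mathrm{span}(Q)$. For $E=\hat\Sigma-\Sigma$, this gives

$$\|E\|\le\gamma\epsilon,\qquad\|U^\top EQ\|\le\gamma\sqrt{k/p}, \tag{16}$$

except with probability at most

$$2\cdot9^{2p}e^{-cN\gamma^2\epsilon^2}+2\cdot9^{3k}e^{-cN\gamma^2k/p}.$$

For large $C_2$, (16) holds in all blocks with probability $0.99$, even with $\gamma/2$ in place of $\gamma$.

With probability $0.99$, all data entries and accumulated sums are bounded by a polynomial in $p/\epsilon$. Storing each number with $O(\psi)$ bits then keeps $S$ within $(\epsilon/p)^{10}$ of $\hat\Sigma Q$, where $Q$ is the exact orthonormal factor before rounding. Any such error $Z$ equals $(ZQ^\top)Q$, so we absorb it into $E$, and (16) still holds.

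**Power iteration.** We follow the tangent argument of [3]. For a $k$-dimensional subspace $X$, let

$$\phi(X)=\max_{0\ne y\in X}\frac{\|U_\perp^\top y\|}{\|U^\top y\|}.$$

By the Gaussian matrix bounds in Appendix A, with probability $0.98$ the initial $\mathrm{span}(Q)$ contains an $X$ with $\phi(X)\le\phi_0:=C\sqrt{p/k}$.

Suppose $X\subseteq\mathrm{span}(Q)$ has $\phi=\phi(X)\le\phi_0$. Each unit vector $y\in X$ satisfies $\|U^\top y\|\ge1/(1+\phi)$. For small $\gamma$, (16) gives

$$\|U^\top\hat\Sigma y\|\ge(\lambda_k-\tfrac18)\|U^\top y\|,\qquad\|U_\perp^\top\hat\Sigma y\|\le\big(\lambda_{k+1}\phi+\gamma\epsilon(1+\phi)\big)\|U^\top y\|.$$

So the next iterate contains the $k$-dimensional subspace $\hat\Sigma X$, and by (1),

$$\phi(\hat\Sigma X)\le\tfrac{11}{12}\phi+3\gamma\epsilon.$$

This is again at most $\phi_0$. After $T$ blocks, $\mathrm{span}(Q)$ contains an $X$ within distance $\eta=40\gamma\epsilon$ of $U$.

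**The last block.** Write $X$ also for an orthonormal basis of this subspace, and let $X'$ be an orthonormal basis of its complement in $\mathrm{span}(Q)$. Then $\|U^\top X'\|\le\eta$, and

$$X^\top\Sigma X\succeq\lambda_k(1-\eta^2)I,\qquad X'^\top\Sigma X'\preceq(\lambda_{k+1}+3\eta^2)I,\qquad\|X'^\top\Sigma X\|\le6\eta.$$

In the basis $(X,X')$, the symmetric part of $Q^\top S$ is therefore within $C\gamma\epsilon$ of a block diagonal matrix with gap at least $1/4$. By Davis–Kahan, the output is within $C\gamma\epsilon$ of $X$. For small $\gamma$ it is within $\epsilon$ of $U$. The total failure probability is below $1/4$.

**Resources.** The matrices $Q$ and $S$ and the loop counters take $O(kp\psi)$ bits. The record takes

$$\min\{g^2,\ Cg\alpha\ell\log\ell\}\le\min\{g^2,\ Cg\alpha\psi^2/\delta^2\}\le M/2$$

bits when $c_1$ is small. The algorithm reads $(T+1)NG^2\ell\le Cn_0\psi^3G^2$ samples. Substituting $G\le2p/g$ and the value of $g$ gives the stated bound. □
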